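# Scavenging Randomness from Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a bandit algorithm must randomize when its rounds are not independent. Deterministic exploration is known to succeed when rounds are IID or mix quickly, and to fail against an arbitrary sequence. We prove that stationarity alone is enough. A single deterministic algorithm has expected regret $\tilde O(k^3\sqrt T)$ against the best of $k$ actions in hindsight in every stationary world, with no assumption of independence, mixing, or ergodicity. The dependence on $T$ is optimal up to logarithms, even among randomized algorithms. We also identify the quantity that governs policy evaluation from deterministic logs in such worlds, and give a deterministic contextual bandit algorithm whose regret is sublinear in $T$ and logarithmic in the number of policies.

## 1. Introduction

The $k$-armed bandit problem has two classical theories. When rewards are IID, an agent can explore deterministically. When they are arbitrary, the randomized algorithms EXP3 and EXP4 achieve regret of order $\sqrt T$ (Auer et al., 2002), while every deterministic algorithm can be forced to linear regret. The distinction matters because many deployed systems, such as ad servers, do not randomize.

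*Exploration scavenging* (Langford et al., 2008) showed that the logs of a deterministic system can still be used to evaluate new policies, because the randomness of the world substitutes for that of the algorithm. The argument needs IID rounds, and its authors point out that for this reason it cannot replace the analysis of EXP4. Real traffic is far from IID. It has cycles, bursts, and regimes that outlast the experiment.

In this paper, we assume only that the world is *stationary*, so that its law does not depend on when the system was switched on. Such a world may contain very little randomness. For example, an adversary may read the algorithm's code, write down any reward sequence of length $2T$, and play it on a loop from a uniformly random position.

We first show that choosing each action often no longer makes evaluation possible, and that the number of visits must be replaced by a Fourier norm of the exploration schedule. We then turn to learning, where the schedule must react to the rewards. Our main result, Theorem 6, is a deterministic algorithm with expected regret $\tilde O(k^3\sqrt T)$ in every stationary world. The bound involves no parameter of the world. It follows that, on *every* reward sequence, the algorithm does well from most starting times. Finally, we compete with $N$ input-dependent policies at a cost logarithmic in $N$, though at a slower rate in $T$.

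To our knowledge, no deterministic bandit algorithm was known to have $o(T)$ regret uniformly over stationary worlds. The closest result is that of Grünewälder and Khaleghi (2019), whose variant of UCB competes with the best stationary mean when the $\varphi$-mixing coefficients are summable. Its bound grows with their sum. Ortner et al. (2012) compete with a stronger benchmark, but require finite Markov chains and depend on their parameters. Strehl et al. (2010) extend scavenging to input-dependent logs while keeping the IID assumption. The value of a flat spectrum for a fixed experiment is classical in system identification (Ljung, 1999), and Hu (2026) uses it to design randomized switchbacks. Our difficulty lies in keeping this benefit when the experiment adapts.

## 2. The Stationary Bandit Setting

Let $\mathcal X$ be an input space and $\{1,\dots,k\}$, $k\ge2$, the actions. A *stationary world* is a process $(x_t,\vec r_t)_{t\in\mathbb Z}$ with values in $\mathcal X\times[0,1]^k$ whose law is invariant under shifts of $t$. It is not affected by the algorithm. On each round $t=0,\dots,T-1$:

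1. The algorithm sees $x_t$.
2. It picks $a_t$ as a deterministic function of what it has seen.
3. It sees $r_{t,a_t}$ and no other reward.

Without ergodicity, even full feedback need not reveal an expected reward. We therefore measure a policy $h:\mathcal X\to\{1,\dots,k\}$ by what it would have earned,
$$V_T(h)=\frac1T\sum_{t<T}r_{t,h(x_t)} .$$
The regret to a class $\mathcal H$ is
$$\mathrm{Reg}_T(\mathcal H)=\max_{h\in\mathcal H}T\,V_T(h)-\sum_{t<T}r_{t,a_t}.$$
We write $\mathrm{Reg}_T$ when $\mathcal H$ consists of the $k$ constant policies.

We write $A\lesssim B$, or $A=\tilde O(B)$, if $A\le C(\log_2T)^CB$ for an absolute constant $C$. For a random variable, $\|U\|_2=(E\,U^2)^{1/2}$. For a finitely supported real sequence $w$, let
$$\|w\|_*=\max_{|z|=1}\Big|\sum_tw_tz^t\Big| .$$

## 3. Evaluating Policies Without Independence

This section shows why the IID theory of evaluation breaks down and what replaces it. The tools are reused in Section 4.

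### 3.1. An Impossibility Result

In an IID world, it suffices that the exploration policy ignore the input and choose every action often. Under stationarity, no estimator can work from these conditions alone.

**Theorem 1** *Let $T$ be even, and let the exploration policy choose action 1 on even rounds and action 2 on odd rounds. For every estimator there is a stationary world in which its expected absolute error for the constant policy $h\equiv1$ is at least $1/4$.*

**Proof:** Let $\xi$ be a fair bit and $r_{t,2}=0$. In one world $r_{t,1}=\xi$, and in the other $r_{t,1}=(\xi+t)\bmod2$. Both are stationary and give the same log, but the values $\xi$ and $1/2$ differ by $1/2$. ■

### 3.2. Flat Schedules

The alternating schedule fails because it has a large Fourier coefficient. The following standard fact controls schedules that have none.

**Lemma 2** *If $(U_t)$ is a real stationary process, then $\|\sum_tw_tU_t\|_2\le\|w\|_*\|U_0\|_2$.*

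**Proof:** We may assume $E\,U_0^2<\infty$. By Herglotz's theorem, $E[U_sU_t]=\int z^{s-t}\,d\mu(z)$ for a measure $\mu$ on the unit circle of mass $E\,U_0^2$. The second moment of the sum is therefore $\int|\sum_tw_tz^t|^2d\mu$. ■

**Theorem 3** *Fix a schedule that chooses each action $a$ exactly $T_a>0$ times. Let $\kappa_a$ be the norm $\|\cdot\|_*$ of the sequence $I(a_t=a)/T_a-1/T$, $0\le t<T$. In every stationary world, the scavenging estimator*
$$\hat V(h)=\sum_{t<T}\frac{r_{t,a_t}I(h(x_t)=a_t)}{T_{a_t}}$$
*satisfies $\|\hat V(h)-V_T(h)\|_2\le(\sum_a\kappa_a^2)^{1/2}$. Conversely, for each $a$ there is a stationary world in which this error is $\kappa_a/\sqrt8$ for $h\equiv a$.*

**Proof:** Apply Lemma 2 to $r_{t,a}I(h(x_t)=a)$ for each $a$. This bounds the error by $\sum_a\kappa_a\Pr(h(x_0)=a)^{1/2}$, and Cauchy–Schwarz gives the first claim. For the second, let $e^{\mathrm i\vartheta}$ attain $\kappa_a$, and take $r_{t,a}=(1+\cos(\vartheta t+\xi))/2$ with $\xi$ uniform on $[0,2\pi)$. The weights sum to zero, so the error is a sinusoid in $\xi$ of amplitude $\kappa_a/2$. ■

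Flat schedules can be computed. Let $M$ be a power of two, and let $\Gamma=\{0,1/M,\dots,1-1/M\}$, a group under the exclusive-or $\oplus$ of binary digits. The letter $\chi$ ranges over its nontrivial characters, which take values $\pm1$.

**Lemma 4** *Let $M$ be polynomial in $T$. Given polynomially many subsets $A$ of $\{0,\dots,T-1\}$, one can deterministically compute in polynomial time a table $f:\{0,\dots,T-1\}\to\Gamma$ such that*
$$\|1_A\,\chi(f)\|_*\lesssim\sqrt{|A|},\qquad\|1_A\,(I(f\in S)-|S|)\|_*\lesssim1+\sqrt{|S||A|}$$
*for every given $A$, every $\chi$, and every dyadic interval $S\subseteq[0,1)$ of length $|S|\ge1/M$.*

**Proof:** We follow Salem and Zygmund (1954). Each polynomial involved has derivative at most $T^2$ on the circle, so a grid of $7T^2$ points determines its maximum to within 1. Choose $f$ uniformly at random. At each grid point, the real and imaginary parts are sums of independent centered terms bounded by 1, with total variance at most $|A|$ or $|S||A|$ respectively. Bernstein's inequality and a union bound give all the bounds with probability at least $1/2$. Since only polynomially many sums occur, the method of pessimistic estimators (Raghavan, 1988) finds such an $f$. ■

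For example, taking $M=k$ gives a schedule with $\kappa_a\lesssim\sqrt{k/T}$ once $T/k$ exceeds a power of $\log T$.

### 3.3. Many Policies at Once

A union bound over $N$ policies in Theorem 3 costs a factor $\sqrt N$. We can do better by letting exploration look at the inputs. The exploration rule computes what it would have done had it been started later, and keeps its errors nearly orthogonal to those of the later runs.

**Theorem 5** *Let $|\mathcal H|=N$, $n\ge2$, $\gamma\in(0,1]$, and $\Lambda=\ln(2nN^2)$. There is a deterministic rule $f$, mapping each input string $x_{0:t}$ with $t<n$ to an action or to "pass," such that*
$$\hat V(h)=\frac{k}{\gamma n}\sum_{t<n}I\big(f(x_{0:t})=h(x_t)\big)\,r_{t,h(x_t)}$$
*satisfies, in every stationary world,*
$$E\max_{h\in\mathcal H}|\hat V(h)-V_n(h)|\le\frac{3k^{3/2}}{\gamma}\Big(\frac\Lambda n\Big)^{1/4}.$$
*If $\gamma=1$, the rule never passes.*

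**Proof:** Put $\zeta=k/\gamma$. For a run started at time $s$, define the vector
$$e^{s,h}_{t,a}=I(h(x_t)=a)\big(\zeta I(f(x_{s:t})=a)-1\big)\quad\text{for }s\le t<s+n,$$
with all other entries zero. The estimation error of that run is $\langle e^{s,h},r\rangle/n$.

We define $f$ by induction on the length of the string, using the hyperbolic cosine potential of Spencer (1977). Given $x_{0:t}$, the runs with $s\ge1$ are already defined through round $t$. Choose $f(x_{0:t})$, with fixed tie-breaking, to minimize
$$\sum_{1\le s<n}\ \sum_{h,h'}\cosh\big(\mu\langle e^{0,h},e^{s,h'}\rangle_{\le t}\big),\qquad\mu=\zeta^{-2}\sqrt{2\Lambda/n},$$
where the inner product is over rounds up to $t$, and passing is allowed only if $\gamma<1$.

Suppose each action were instead chosen with probability $1/\zeta$, with a pass otherwise. Each inner product would then change by a centered amount of size at most $\zeta^2$. So the minimizing choice multiplies the potential by at most $e^{\mu^2\zeta^4/2}$. After $n$ rounds, every inner product is at most $\zeta^2\sqrt{2n\Lambda}$ in absolute value. This holds for every input string, and hence for any two runs with distinct starting times.

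For any policies $h_s$ and any signs, it follows that
$$\Big\|\sum_{0\le s<n}\pm e^{s,h_s}\Big\|^2\le n^2\zeta^2+n^2\zeta^2\sqrt{2n\Lambda}\le2n^2\zeta^2\sqrt{2n\Lambda}.$$
The rewards of the first $2n$ rounds have squared Euclidean norm at most $2nk$, so
$$\frac1n\sum_{0\le s<n}\max_h\frac{|\langle e^{s,h},r\rangle|}{n}\le2\zeta\sqrt k\,(2\Lambda/n)^{1/4}.$$
By stationarity, all $n$ terms on the left have the same expectation. ■

## 4. Application to Regret Minimization

We now let the algorithm act on what it learns. The next theorem is the main result of the paper.

**Theorem 6** *There is an absolute constant $C$ and, for each $k$, a deterministic algorithm such that in every stationary world and for every $T\ge2$,*
$$E\max\{\mathrm{Reg}_T,0\}\le C\,k^3\sqrt T\,(\log_2T)^C .$$

For $T\ge k$, every algorithm, randomized or not, has expected regret $\Omega(\sqrt{kT})$ in some IID world (Auer et al., 2002). The dependence on $T$ is thus optimal up to logarithms. An action may also stand for an input-dependent base policy, since the rewards of such policies are again stationary.

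**Corollary 7** *Fix any sequence of $2T$ reward vectors, chosen with full knowledge of the algorithm. Run the algorithm for $T$ rounds from each starting position $0,\dots,T-1$. The positive parts of these $T$ regrets have average $\tilde O(k^3\sqrt T)$.*

**Proof:** Repeat the sequence periodically and shift it uniformly at random. This world is stationary, and each of the listed positions has probability $1/(2T)$. ■

### 4.1. The Direct Approach

One might replace the coins of EXP3 with a table from Lemma 4. But Lemma 2 needs fixed weights, and the weights of EXP3 depend on past rewards. One might then update the action distribution only $m$ times. Informally, the delay costs $T/\sqrt m$, while the sampling errors of the $m$ batches need not cancel and cost $\sqrt{mT}$. This suggests a rate of only $T^{3/4}$.

Our remedy is to make each update pay for itself. Between updates, the algorithm places small bets, at every time scale, that recent trends will continue. These bets earn a sum of squares of the trends. The distribution is updated only after a trend of size $\sqrt T$, and by then the bets have earned enough to cover both the delay and the sampling error. Betting on trends at many scales appears, with full feedback, in Kapralov and Panigrahy (2011). Our bets depend nonlinearly on the observations and must themselves be placed without coins, which requires a schedule with more structure than flatness.

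### 4.2. The Schedule

By duplicating actions, assume that $k$ is a power of two. Fix a horizon $T=2^L$, and let $q\ge2$ be the least power of two with $q\ge L$. Set
$$M=4k^2T,\qquad\lambda=\frac1{16qL},\qquad\beta=\frac{\lambda\sqrt T}{64k^2},\qquad\eta=\frac{\lambda}{128Lk^2\sqrt T}.$$
We assume $\beta\ge4L$. Otherwise $T\lesssim k^2\sqrt T$, and any algorithm meets the bound.

A *block* of level $\ell$ is a set $\{j2^\ell,\dots,(j+1)2^\ell-1\}\subseteq\{0,\dots,T-1\}$. For an interval $E$ of rounds, let $\mathrm{dec}(E)$ be the set of maximal blocks inside $E$. They partition $E$, and there are at most $2L$ of them.

Each round receives a *label*, which assigns it to a time scale. Read the base-$q$ digits $t_0,t_1,\dots$ of $t$ as elements of the field $\mathbb F_q$, with the digit 0 as zero, and let
$$u(t)=\sum_jt_jt_{j+1},$$
read again as a number in $\{0,\dots,q-1\}$. This is a generalized Rudin–Shapiro sequence (Rudin, 1959; Queffélec, 1987). The *word* of a block is its string of labels.

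**Lemma 8** *The blocks of any one level have at most $q^3$ distinct words. For every block $K$ and label $\ell$,*
$$\|1_K\,(I(u=\ell)-1/q)\|_*\le q\sqrt{|K|}.$$

**Proof:** Write $|K|=mq^n$ with $1\le m<q$. The word of $K$ is determined by the values of $t_n$, $t_{n+1}$, and $\sum_{j>n}t_jt_{j+1}$ at its first round. This gives the first claim.

For a nontrivial additive character $\psi$ of $\mathbb F_q$ and $|z|=1$, let $F_0^c=1$ and
$$F_n^c=\sum_{\tau<q^n}\psi\big(u(\tau)+c\,\tau_{n-1}\big)z^\tau .$$
Splitting on the top digit gives $F_{n+1}^c=\sum_d\psi(cd)z^{dq^n}F_n^d$. By Parseval's identity and induction, $\sum_c|F_n^c|^2=q^{n+1}$. The sum $\sum_{t\in K}\psi(u(t))z^t$ consists of $m$ terms of the form $F_n^c$, up to unimodular factors. Its modulus is thus at most $m\,q^{(n+1)/2}\le q\sqrt{|K|}$. Finally, $I(u=\ell)-1/q=q^{-1}\sum_{\psi\ne1}\psi(\ell)\psi(u)$. ■

The *frames* of label $\ell$ are the blocks of length $n_\ell=\min\{2^{\ell+1},T\}$. If $u(t)=\ell$, write $t=in_\ell+\tau$ with $0\le\tau<n_\ell$. We give round $t$ a *ticket* $y_t$ and a *coin* $v_t$, both in $\Gamma$:
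$$y_t=\alpha_\ell(i)\oplus\varphi_\ell(\tau),\qquad v_t=\alpha'_\ell(i)\oplus\varphi'_\ell(\tau).$$
The four tables come from Lemma 4, applied to polynomially many sets that are named in the proof of Lemma 9. The sets for $\alpha_\ell,\varphi_\ell$ depend only on the labels. Those for $\alpha'_\ell,\varphi'_\ell$ also depend on $\alpha_\ell,\varphi_\ell$. The whole schedule is therefore fixed before play begins.

### 4.3. The Algorithm

A *rate* is a power of two $\rho\in[1/M,1/(2k)]$. For each action and rate, define a *probe slot* and a *duel slot*,
$$S(a,\rho)=\tfrac{2a-2}{2k}+[0,\rho),\qquad S'(a,\rho)=\tfrac{2a-1}{2k}+[0,\rho).$$
Both are dyadic intervals. Let $G_a(J)=\sum_{t\in J}r_{t,a}$. For a block $J$ of level $\ell<L$, we estimate this sum by
$$\hat G_{a,\rho}(J)=\frac q\rho\sum_{t\in J}I\big(u(t)=\ell,\ y_t\in S(a,\rho)\big)\,r_{t,a}$$
if $\rho|J|\ge1$, and by $\hat G_{a,\rho}(J)=0$ otherwise.

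The algorithm runs in *epochs*. Each epoch has a distribution $p$ in $\Delta=\{p:\sum_ap_a=1,\ p_a\ge1/(kT)\}$, which is uniform in the first epoch. Let $b$ be the first action of largest probability, and let $\rho_a$ be the rate in $(p_a/(4k),\,p_a/(2k)]$. Note that $\rho_a\le\rho_b$. The *trend* of $a$ and its estimate are
$$D_a(J)=\rho_a\big(G_a(J)-G_b(J)\big),\qquad\hat D_a(J)=\rho_a\big(\hat G_{a,\rho_a}(J)-\hat G_{b,\rho_b}(J)\big).$$

Reserve $S(a,\rho_a)$ for every $a$, and credit its length to $a$. Reserve $S'(a,\rho_a)$ for every $a\ne b$, and credit half its length to $a$ and half to $b$. An action $a\ne b$ is credited $3\rho_a/2\le p_a$, and $b$ is credited at most $p_b/(2k)+1/(4k)\le p_b$. We can therefore cut the rest of $[0,1)$, from left to right, into at most $3k$ intervals, each owned by one action, so that the total for each $a$ is exactly $p_a$.

On a round $t$ with label $\ell$:

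1. If $y_t$ lies in the probe slot of $a$, or in an interval owned by $a$, play $a$.
2. If $y_t$ lies in the duel slot of $a$, play $a$ when $v_t<P_t$ and $b$ otherwise. Here $P_t=1/2$, unless $\ell<L$, the frame of $t$ began in this epoch, and $t$ lies in its right half. In that case, with $J$ the left half,
$$P_t=\frac12+\frac{\theta_\ell}2\cdot\frac{\hat D_a(J)}{\sqrt T},\qquad\theta_\ell=1-\frac\ell L.\tag{1}$$
3. End the epoch if round $t$ completes a block $J$ of level below $L$, contained in the epoch, with $|\hat D_a(J)|\ge\sqrt T$ for some $a$.

Step 1 ensures that every estimate used is observed. Let $E^\circ$ be the epoch $E$ without its last round. Every block in $E^\circ$ has $|\hat D_a(J)|<\sqrt T$, so $P_t\in[0,1]$.

When the epoch ends, the algorithm sets
$$g_a=\frac1{\rho_a}\Big(\beta+\sum_{J\in\mathrm{dec}(E^\circ)}\hat D_a(J)\Big).$$
The next distribution is the maximizer $p'\in\Delta$ of $\eta\langle p',g\rangle-\Psi(p',p)$, where
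$$\Psi(p',p)=\sum_a\Big(\frac{p'_a}{p_a}-1-\ln\frac{p'_a}{p_a}\Big).$$
This is mirror descent with the log-barrier (Foster et al., 2016), together with an optimistic bonus as in EXP3.P (Auer et al., 2002). The step is a one-dimensional root-finding problem, and everything else takes time polynomial in $T$.

### 4.4. Bounding the Sampling Errors

For each block $K$ we define three errors. They are functions of the rewards and the schedule alone, so they cover every choice the algorithm might make.

The *estimation error* is given by
$$W(K)^2=\sum_a\ \sum_{\text{rates }\rho\ge1/|K|}\rho\,\big(\hat G_{a,\rho}(K)-G_a(K)\big)^2,$$
with $W(K)=0$ at level $L$. If $\rho|J|<1$, then $|\hat G_{a,\rho}(J)-G_a(J)|\le|J|<1/\rho$. So for every rate,
$$|\hat G_{a,\rho}(J)-G_a(J)|\le\frac1\rho+\frac{W(J)}{\sqrt\rho}.\tag{2}$$

The *ticket error* is
$$X(K)=q\sup_{\ell,a,S}\Big|\sum_{t\in K}\Big(I(u(t)=\ell,\ y_t\in S)-\frac{|S|}q\Big)r_{t,a}\Big|,$$
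where $S$ ranges over all subintervals of $[0,1)$.

For the *coin error*, a *configuration* consists of a label $\ell$, actions $a\ne b$, rates $\rho_a\le\rho_b$, and a switch. If the switch is on and $\ell<L$, define $P_t$ by (1) on the right half of every frame of label $\ell$, clipping $\hat D_a(J)/\sqrt T$ to $[-1,1]$. In all other cases let $P_t=1/2$. With $d_t=r_{t,a}-r_{t,b}$, put
$$Z(K)=\sum_{t\in K}I\big(u(t)=\ell,\ y_t\in S'(a,\rho_a)\big)\,\big(I(v_t<P_t)-P_t\big)\,d_t .$$
Let $Y(K)^2$ be the sum of $Z(K)^2$ over all $\tilde O(k^2)$ configurations.

The next lemma is the only probabilistic step in the analysis.

**Lemma 9** *In every stationary world and for every block $K$,*
$$E\,W(K)^2\lesssim k|K|,\qquad E\,X(K)^2\lesssim k|K|,\qquad E\,Y(K)^2\lesssim k^2|K|.$$

**Proof:** For any interval $S\subseteq[0,1)$ and $y\in\Gamma$, we have an expansion
$$I(y\in S)-|S|=c_0(S)+\sum_\chi c_\chi(S)\chi(y),\qquad|c_0(S)|\le\frac1M,\quad|c_\chi(S)|\le\omega_\chi,\tag{3}$$
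where $\omega_\chi$ does not depend on $S$ and $\sum_\chi\omega_\chi=\log_2M\lesssim1$. Indeed, there are $2^{j-1}$ characters whose last relevant binary digit is the $j$th. Each sums to zero on every dyadic interval of length $2^{1-j}$, so we may take $\omega_\chi=2^{1-j}$.

Fix a label $\ell$, drop it from the subscripts, and use the coordinates $t=in+\tau$. Then $K$ is a product $K_1\times K_2$ of a range of frames and a range of offsets. For each word $w$ of a frame, let $A_w$ be the set of frames in $K_1$ with that word. Let $B_w$ be the set of offsets in $K_2$ at which $w$ has label $\ell$. The sets $A_w$ and $B_w$, over all $K$ and $w$, are the ones used to construct $\alpha$ and $\varphi$ respectively.

*Estimation error.* Let $K$ have level $\ell<L$, so that it lies in a single frame. On $K$, the weight of $r_{t,a}$ in $\hat G_{a,\rho}(K)-G_a(K)$ is
$$\frac q\rho I(u(t)=\ell)\big(I(y_t\in S(a,\rho))-\rho\big)+q\big(I(u(t)=\ell)-1/q\big).$$
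Within one frame, the condition on $y_t$ says that $\varphi(\tau)$ lies in a fixed dyadic interval of length $\rho$. By Lemmas 4 and 8, these weights have $\|\cdot\|_*\lesssim\sqrt{|K|/\rho}$ when $\rho|K|\ge1$. Apply Lemma 2, and sum over actions and rates.

*Ticket error.* Write
$$I(u=\ell,\ y\in S)-|S|/q=|S|\big(I(u=\ell)-1/q\big)+I(u=\ell)\big(I(y\in S)-|S|\big).$$
Lemmas 2 and 8 handle the first part. By (3), the contribution of the second part is, for all $S$ simultaneously, at most
$$1+\sum_\chi\omega_\chi\Big|\sum_{t\in K}I(u(t)=\ell)\chi(y_t)r_{t,a}\Big|.$$
The polynomial formed from the weights in the inner sum is
$$\sum_w\Big(\sum_{i\in A_w}\chi(\alpha(i))z^{in}\Big)\Big(\sum_{\tau\in B_w}\chi(\varphi(\tau))z^\tau\Big).$$
There are at most $q^3$ words, so its modulus is $\lesssim\sqrt{|K_1||K_2|}=\sqrt{|K|}$. By Lemma 2, the supremum over $S$ has second moment $\lesssim|K|$ for each $\ell$ and $a$. Sum over $\ell$ and $a$.

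*Coin error.* Fix a configuration. The *class* $\sigma$ of frame $i$ consists of its word and the first $\log_2(1/\rho_a)$ binary digits of $\alpha(i)$. The slots $S(a,\rho_a)$, $S(b,\rho_b)$, and $S'(a,\rho_a)$ are dyadic and have length at least $\rho_a$. So the class determines which offsets of label $\ell$ have tickets in each of them. Consequently, *within one class, the value of $P_t$ on each half of a frame is one fixed function of the rewards in that frame.*

Let $A_\sigma$ be the set of frames of class $\sigma$ in $K_1$. Let $B_\sigma$ be the set of offsets in $K_2$ that, in this class, have label $\ell$ and a ticket in $S'(a,\rho_a)$. For a given word and offset, at most one value of the leading digits meets this condition. Hence
$$\sum_\sigma|A_\sigma|=|K_1|,\qquad\sum_\sigma|B_\sigma|\le q^3|K_2|.\tag{4}$$
We construct $\alpha'$ using all the sets $A_\sigma$. We construct $\varphi'$ using the parts of all the sets $B_\sigma$ in each half of the frame.

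Fix $\sigma$ and one such part $B$. For every integer $s$, let $F_s$ be the fixed function above, for this class and half, evaluated on $\vec r_s,\dots,\vec r_{s+n-1}$. Define
$$U^\chi_s=c_\chi\big([0,F_s)\big)\sum_{\tau\in B}\chi(\varphi'(\tau))\,d_{s+\tau}.$$
Expand $I(v_t<P_t)-P_t$ by (3). Over all of $K$, the terms $c_0$ contribute at most 1 to $Z(K)$. The remaining contribution of $A_\sigma\times B$ is
$$\sum_\chi\ \sum_{i\in A_\sigma}\chi(\alpha'(i))\,U^\chi_{in}.$$

We now use Lemma 2 twice. Applied to $(d_t)$, it gives $\|U^\chi_0\|_2\lesssim\omega_\chi\sqrt{|B|}$. The process $(U^\chi_{in})_{i\in\mathbb Z}$ is also stationary, being a fixed function of a moving window. A second application therefore bounds the $L^2$ norm of the last display by $\tilde O(\sqrt{|A_\sigma||B_\sigma|})$. Summing over halves and classes, Cauchy–Schwarz and (4) give $\|Z(K)\|_2\lesssim\sqrt{|K|}$. Finally, sum the squares over configurations. ■

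For an interval $E$ of rounds, collect the errors of all blocks inside it:
$$\Xi_E=\sum_{K\subseteq E}\Big(k^2\big(1+W(K)^2+X(K)^2\big)+k\,Y(K)^2\Big).$$
Write $\Xi$ for this sum over the whole horizon. There are $L+1$ levels, so Lemma 9 gives
$$E[\Xi]\lesssim k^3T.\tag{5}$$

### 4.5. Paying for the Updates

The rest of the argument holds for every reward sequence. For an epoch $E$, possibly cut short by the end of play, let
$$Q=\sum_{a\ne b}\ \sum_{J\subseteq E}\hat D_a(J)^2,$$
where $J$ ranges over blocks of level below $L$. If the epoch ends by Step 3, then $Q\ge T$.

**Lemma 10** *In every epoch $E$ with distribution $p$,*
$$\sum_{t\in E}r_{t,a_t}\ \ge\ \langle p,G(E)\rangle+\frac{\lambda Q}{\sqrt T}-\frac{\lambda\sqrt T}8-\tilde O\Big(\frac{\Xi_E}{\sqrt T}\Big).$$

**Proof:** The reward on a duel round between $a$ and $b$ is
$$\tfrac12(r_{t,a}+r_{t,b})+\big(I(v_t<P_t)-P_t\big)d_t+\big(P_t-\tfrac12\big)d_t .\tag{6}$$
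We treat the three terms in turn.

The first terms, together with the rewards of all other rounds, form at most $6k$ sums $\sum_{t\in E}I(y_t\in S)r_{t,a}$ with weights $1$ or $1/2$. For each $a$, the weighted lengths add up to $p_a$. The total is therefore within $6k\sum_{K\in\mathrm{dec}(E)}X(K)\lesssim\sqrt{\Xi_E}$ of $\langle p,G(E)\rangle$.

For the second terms, fix $a$ and $\ell$, and split $E$ where the first frame beginning in $E$ starts. The algorithm follows a configuration with the switch off on the first piece and on in the second. Decomposing both pieces into blocks, the second terms add up to at most $4Lqk$ quantities $Z(K)$, with distinct pairs of a configuration and a block $K\subseteq E$. By Cauchy–Schwarz, their total is $\lesssim\sqrt{\Xi_E}$ in absolute value. By the AM–GM inequality, these first two errors together are at most $\lambda\sqrt T/8+\tilde O(\Xi_E/\sqrt T)$.

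The third terms are the winnings of the bets. Fix $a\ne b$. Call $(J,J')$ a *pair* if these are the left and right halves of a block that begins in $E$, and $J'$ meets $E$. Writing $\ell$ for their level, the winnings of $a$ are
$$\frac1{2q\sqrt T}\sum_{\text{pairs}}\theta_\ell\,\hat D_a(J)\,\tilde D(J'),\qquad\tilde D(J')=q\sum_{t\in J'\cap E}I\big(u(t)=\ell,\ y_t\in S'(a,\rho_a)\big)d_t .$$

Put $\delta_K=D_a(K\cap E)$, and let $\Phi$ be the sum of $\delta_K^2$ over the blocks that begin in $E$. For each such block $K$ of positive level, with halves $J$ and $J'$,
$$2\delta_J\delta_{J'}=\delta_K^2-\delta_J^2-\delta_{J'}^2 .$$
The left side vanishes unless $(J,J')$ is a pair. Multiply by $\theta_\ell$, where $\ell$ is the level of $J$, and sum. A block of level $j\ge1$ that begins in $E$ receives a coefficient of at least $\theta_{j-1}-\theta_j=1/L$. A single round receives at least $-1$ and has $\delta_K^2\le1$. Hence
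$$\sum_{\text{pairs}}\theta_\ell\,\delta_J\delta_{J'}\ge\frac\Phi{2L}-|E|.\tag{7}$$

For a pair, let $e=\hat D_a(J)-\delta_J$ and $e'=\tilde D(J')-\delta_{J'}$. By (2) with $\rho_a\le\rho_b$, and by the definition of $X$,
$$|e|\le2+2W(J),\qquad|e'|\le2\sum_{K\in\mathrm{dec}(J'\cap E)}X(K).$$
Each block lies in at most $L$ of the blocks $J'$, so $\sum_{\text{pairs}}(e^2+e'^2)\lesssim\Xi_E/k$. Moreover,
$$\big|\hat D_a(J)\tilde D(J')-\delta_J\delta_{J'}\big|\le\frac{\delta_J^2+\delta_{J'}^2}{4L}+2L(e^2+e'^2).$$
No block occurs in two pairs, and $|E|\le\Xi_E/k$. So (7) gives
$$\sum_{\text{pairs}}\theta_\ell\,\hat D_a(J)\tilde D(J')\ge\frac\Phi{4L}-\tilde O(\Xi_E/k).$$

Finally, every block $J\subseteq E$ of level below $L$ has $\delta_J^2\ge\hat D_a(J)^2/2-(2+2W(J))^2$. Substituting this into $\Phi$ and summing over $a$, the winnings are at least $Q/(16qL\sqrt T)-\tilde O(\Xi_E/\sqrt T)$. ■

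**Proof of Theorem 6:** Fix $p^*\in\Delta$ and an epoch $E$. If the epoch is cut short, define $g$ and $p'$ by the same formulas. Let
$$\epsilon_a=\sum_{J\in\mathrm{dec}(E^\circ)}\big(\hat G_{a,\rho_a}(J)-G_a(J)\big).$$
Then $g_a=G_a(E^\circ)+\epsilon_a+\beta/\rho_a$, up to a term that does not depend on $a$. By (2), the AM–GM inequality, and $\beta\ge4L$, each of the at most $2L$ summands is at most $\beta/(2L\rho_a)+4LW(J)^2/\beta$ in absolute value. Thus
$$|\epsilon_a|\le\frac\beta{\rho_a}+\nu,\qquad\nu=\frac{4L}\beta\sum_{J\subseteq E}W(J)^2\lesssim\frac{\Xi_E}{\sqrt T}.$$
Using $p_a/\rho_a\le4k$, and charging 1 for the last round, we obtain
$$\langle p^*-p,G(E)\rangle\le\langle p^*-p,g\rangle+8k^2\beta+2\nu+1\le\langle p^*-p,g\rangle+\frac{\lambda\sqrt T}4+2\nu.\tag{8}$$

The first-order optimality condition for $p'$ gives
$$\eta\langle p^*-p,g\rangle\le\Psi(p^*,p)-\Psi(p^*,p')+\big[\eta\langle p'-p,g\rangle-\Psi(p',p)\big].$$
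Put $s_a=\eta p_ag_a$. Then $|s_a|\le4k\eta(\beta+2L\sqrt T)\le1/2$. Maximizing the bracket over all positive vectors $p'$ bounds it by $\sum_a(-s_a-\ln(1-s_a))\le\sum_as_a^2$. By Cauchy–Schwarz,
$$\frac1\eta\sum_as_a^2\le32\eta k^2\big(k\beta^2+2LQ\big)\le\frac{\lambda\sqrt T}8+\frac{\lambda Q}{2\sqrt T}.\tag{9}$$

Combining (8), (9), and Lemma 10 yields
$$\langle p^*,G(E)\rangle-\sum_{t\in E}r_{t,a_t}\le\frac{\Psi(p^*,p)-\Psi(p^*,p')}\eta+\frac{\lambda(T-Q)}{2\sqrt T}+\tilde O\Big(\frac{\Xi_E}{\sqrt T}\Big).$$
The middle term is nonpositive in every epoch but the last, so the number of epochs does not enter the bound. The first term telescopes, and $\Psi(p^*,p)\le k\ln T$ when $p$ is uniform. Since the epochs are disjoint, $\sum_E\Xi_E\le\Xi$.

Take $p^*$ to be the mixture of the best action in hindsight, with weight $1-1/T$, and the uniform distribution. This loses at most 1 against that action. Therefore, whenever play stops within the horizon, the regret is at most
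$$1+\frac{k\ln T}\eta+\frac{\lambda\sqrt T}2+\tilde O\Big(\frac\Xi{\sqrt T}\Big)\ \lesssim\ k^3\sqrt T+\frac\Xi{\sqrt T}.$$
The right side is nonnegative, and by (5) its expectation is $\tilde O(k^3\sqrt T)$.

To remove knowledge of the horizon, restart with horizons $2,4,8,\dots$. Each run begins at a fixed time and so faces a stationary world. Summing the bounds proves the theorem. ■

### 4.6. Large Policy Classes

Treating $N$ policies as actions in Theorem 6 costs a power of $N$. The attraction of EXP4 is that its cost is logarithmic in $N$. This feature also survives without randomization.

**Theorem 11** *For every class $\mathcal H$ of $N$ policies and every $T\ge2$, there is a deterministic algorithm such that in every stationary world,*
$$E\,\mathrm{Reg}_T(\mathcal H)=O\Big(\big(k+\sqrt{\ln(NT)}\big)\,T^{9/10}\Big).$$

**Proof:** Add the $k$ constant policies to $\mathcal H$. Divide time into $m=\lfloor T/n\rfloor$ *days* of $n=\lceil T^{4/5}\rceil$ rounds, and play arbitrarily on the fewer than $n$ rounds left over. Take $\Lambda$ as in Theorem 5 for the enlarged class, and let $\gamma=k^{3/4}(\Lambda/n)^{1/8}$. If $\gamma>1$, the claim is trivial. Otherwise the error bound of Theorem 5 equals $3\gamma$.

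Each day, restart the rule $f$ and obey it whenever it names an action. Apply Theorem 5 to the constant policies, in the world with the same inputs and all rewards equal to 1. It shows that $f$ names an action on at most $\gamma(1+3\gamma)T\le4\gamma T$ rounds in expectation.

Each day yields scores $\min\{1,\hat V(h)\}$, which are a fixed function of that day's inputs and rewards. For $m$ score vectors in $[0,1]^{\mathcal H}$, exponential weights with a suitable fixed learning rate has regret at most $\sqrt{(m/2)\ln|\mathcal H|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Following its mixture of policies on every round would therefore give expected regret at most $\sqrt{nT\Lambda}+6\gamma T$.

It remains to follow the mixture without coins. Let $p^i_t$ be the distribution of $h(x_t)$ under the exponential weights computed from only the $i$ days just before the day of $t$. Define actions $a^0_t,a^1_t,\dots$ in order, taking $a^j_t$ to be the first largest coordinate of
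$$\sum_{i\le j}p^i_t-\sum_{i<j}\mathbf e_{a^i_t},$$
where $\mathbf e_a$ is a unit vector. The entries of this vector sum to 1, so the chosen entry is positive. By induction, $\sum_{i\le j}(p^i_t-\mathbf e_{a^i_t})$ has entries greater than $-1$ that sum to zero. Its inner product with $\vec r_t$ is thus at most $k$.

On day $j=0,\dots,m-1$, the algorithm plays $a^j_t$ whenever $f$ passes. By stationarity, $E\langle p^j_t-\mathbf e_{a^j_t},\vec r_t\rangle$ has the same value at $t=jn+\tau$ as at $t=(m-1)n+\tau$. For each offset $\tau$, its sum over $j$ is therefore at most $k$. Altogether, the expected regret is at most
$$\sqrt{nT\Lambda}+10\gamma T+(k+1)n .$$
The claim follows because $k^{3/4}\Lambda^{1/8}\le k+\sqrt\Lambda$. ■

## 5. Conclusion

Exploration scavenging rests on the idea that the world can supply the randomness an algorithm lacks. We have shown that this does not require independence or any decay of correlations. As long as the law of the world does not depend on when the algorithm starts, a deterministic algorithm can evaluate policies, learn from a large class of them, and match the regret of randomized algorithms in its dependence on $T$, up to logarithms.

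Two gaps remain. Theorem 6 has $k^3$ where randomized algorithms have $\sqrt k$, and its constants and logarithmic factors are too large for practical use. Theorem 11 has $T^{9/10}$ where EXP4 has $\sqrt T$. We do not know whether either loss is necessary.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, *32*, 48–77.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Foster, D. J., Li, Z., Lykouris, T., Sridharan, K., & Tardos, É. (2016). Learning in games: Robustness of fast convergence. *Advances in Neural Information Processing Systems*.

Grünewälder, S., & Khaleghi, A. (2019). Approximations of the restless bandit problem. *Journal of Machine Learning Research*, *20*.

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

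Kapralov, M., & Panigrahy, R. (2011). Prediction strategies without loss. *Advances in Neural Information Processing Systems*.

Langford, J., Strehl, A., & Wortman, J. (2008). Exploration scavenging. *25th International Conference on Machine Learning*.

Ljung, L. (1999). *System identification: Theory for the user*. Prentice Hall. Second edition.

Ortner, R., Ryabko, D., Auer, P., & Munos, R. (2012). Regret bounds for restless Markov bandits. *Algorithmic Learning Theory*.

Queffélec, M. (1987). Une nouvelle propriété des suites de Rudin–Shapiro. *Annales de l'Institut Fourier*, *37*, 115–138.

Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, *37*, 130–143.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society*, *10*, 855–859.

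Salem, R., & Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, *91*, 245–301.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*, *23*, 68–74.

Strehl, A., Langford, J., Li, L., & Kakade, S. (2010). Learning from logged implicit exploration data. *Advances in Neural Information Processing Systems*.
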